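\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPTIME}{\mathrm{BPTIME}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Dense}{\mathrm{Dense}}
\newcommand{\boxit}[2]{\begin{center}\fbox{\parbox{0.9\textwidth}{%
\begin{center}\textbf{#1}\end{center}#2}}\end{center}}

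\title{Hardness of Agnostically Learning Monomials\\
with Thresholds of Constant-Depth Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a distribution of labeled examples in $\bits^n\times\{-1,1\}$
agrees with some monomial with probability $1-\eps$, and that we want a
hypothesis with agreement $\frac12+\eps$. We prove two hardness results for
this problem under worst-case assumptions.
\begin{itemize}
\item Unless $\NP$ has randomized subexponential-time algorithms, no efficient
algorithm can find such a hypothesis among weighted thresholds of
constant-depth circuits, of any polynomial size. This class contains decision
trees, DNF formulas, weighted votes of these, and polynomial threshold
functions (PTFs) of \emph{arbitrary degree} with polynomially many terms. The
result holds even for depth $(\log n)^c$ and $\eps=2^{-(\log n)^c}$, where
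$c>0$ is an absolute constant.
\item Unless $\NP$ has randomized quasi-polynomial-time algorithms, no
efficient algorithm can find such a hypothesis among PTFs of degree
$(\log n)^a$, for any $a<1/3$.
\end{itemize}
Earlier worst-case results for this problem ruled out bounded-width CNFs and
functions of a constant number of halfspaces. Our main tool is an efficiently
samplable random restriction, built from a formula, that collapses every small
circuit when the formula is unsatisfiable and preserves a hidden OR gate when
it is satisfiable.
\end{abstract}

\section{Introduction}

A \emph{monomial} is a conjunction of literals over $\bits^n$. A
\emph{polynomial threshold function} (PTF) of degree $d$ is the sign of a real
polynomial of degree at most $d$. Monomials are among the first concepts one
learns to learn: if a monomial labels a data set perfectly, then deleting every
literal that some positive example falsifies produces a consistent hypothesis.

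This procedure breaks down as soon as a few labels are wrong. In the agnostic
model \cite{Hau92,KSS94}, where the errors may be placed adversarially, the
usual remedy is to search a richer hypothesis class. One may use a halfspace, a
polynomial kernel, a decision tree, a rule set, or a weighted vote over many
trees. Each of these hypotheses is a linear threshold of features computed by a
small constant-depth circuit. We ask whether any learner of this kind can beat
random guessing when a single monomial explains $99\%$ of the data, and we show
under a standard worst-case assumption that none can.

\medskip\noindent{\bf Related Work.}
Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP09} proved that it is
$\NP$-hard to find a monomial with agreement $\frac12+\eps$ when one with
agreement $1-\eps$ exists. They, and independently Guruswami and Raghavendra
\cite{GR09}, proved the same for halfspaces.

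Our starting point is the work of Diakonikolas, O'Donnell, Servedio and Wu
\cite{DOSW11}, who began the study of PTF hypotheses. They showed that noisy
halfspaces over $\mathbb R^n$ are $\NP$-hard to learn weakly with degree-2
PTFs, and that under the Unique Games Conjecture noisy degree-$d$ PTFs are hard
to learn weakly with degree-$d$ PTFs. They asked for extensions to every
constant degree, to sub-constant $\eps$, and ultimately to unrestricted
hypotheses. Bhattacharyya, Ghoshal and Saket \cite{BGS18} settled the first
question, for halfspace targets and real-valued examples.

Less has been shown when the target is only a monomial. Khot and Saket
\cite{KS08} ruled out CNF hypotheses of bounded width, and Feldman, Guruswami,
Raghavendra and Wu \cite{FGRW12} ruled out halfspaces. Ghoshal and Saket
\cite{GS21} ruled out functions of constantly many halfspaces and posed the
extension to PTFs as an open problem. We know of no earlier worst-case hardness
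result for weakly learning noisy monomials with decision trees or DNF formulas
of arbitrary polynomial size.

For unrestricted hypotheses, hardness of agnostic learning is known under
average-case assumptions, for example for monomials \cite{DSS16} and halfspaces
\cite{Dan16}. Applebaum, Barak and Xiao \cite{ABX08} identified serious
obstacles to obtaining such results from the worst-case hardness of $\NP$. On
the algorithmic side, monomials can be agnostically learned in subexponential
time \cite{KKMS08,DKR25}.

\medskip\noindent{\bf Main Results.}
The \emph{agreement} of $h$ with a distribution of labeled examples $(x,b)$ is
$\Pr[h(x)=b]$. An algorithm \emph{$\eps$-weakly learns monomials with $\calH$}
if, given samples from any distribution with which some monomial has agreement
at least $1-\eps$, it outputs with probability at least $2/3$ a hypothesis in
$\calH$ of agreement at least $\frac12+\eps$. As usual, any output is a
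description of a member of $\calH$ that can be evaluated within the algorithm's
time bound. The task gets easier as $\eps$ decreases, so hardness for
sub-constant $\eps$ implies hardness for every constant $\eps$.

\begin{definition}
The class $\calH_n(u)$ consists of all functions
\[
h(x)=g\bigl(\sign P_1(z(x)),\dots,\sign P_\ell(z(x))\bigr),\qquad x\in\bits^n.
\]
Here $z(x)$ lists the values of the inputs and gates of an unbounded fan-in
AND/OR/NOT circuit of depth at most $u$ and size at most $n^u$, the $P_i$ are
real polynomials of degree at most $u$, and $g$ is any Boolean function of
$\ell\le2^u$ bits.
\end{definition}

\begin{theorem}\label{thm:main}
Let $u=(\log n)^{1/33}$ and $\eps=2^{-u}$. Unless
$\NP\subseteq\bigcap_{\xi>0}\BPTIME(2^{N^\xi})$, no quasi-polynomial-time
algorithm $\eps$-weakly learns monomials with $\calH_n(u)$.
\end{theorem}

There is no bound on the coefficients of the $P_i$. Since a product of $\bits$
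variables is an AND gate, the theorem applies to every polynomial-time learner
that writes out a PTF over $\bits^n$ term by term, whatever its degree. It also
applies to every polynomial-time learner that outputs an $\mathrm{AC}^0$
circuit or a weighted ensemble of decision trees.

The assumption in Theorem~\ref{thm:main} is stronger than
$\mathrm P\ne\NP$ and is implied by the randomized Exponential Time Hypothesis.
We need it only for Khot's hardness result for dense subhypergraphs
\cite{Kho06}. For low-degree PTFs in the original variables a weaker assumption
suffices.

\begin{theorem}\label{thm:ptf}
Fix $0<a\le b$ with $2a+b<1$, and let $\eps=2^{-(\log n)^b}$. Unless
$\NP\subseteq\BPTIME(2^{\mathrm{polylog}\,N})$, no quasi-polynomial-time
algorithm $\eps$-weakly learns monomials with functions of $1/\eps$ PTFs of
degree $(\log n)^a$.
\end{theorem}

Both theorems carry over to every concept class that contains the monomials,
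including decision lists, halfspaces and degree-$d$ PTFs over the Boolean cube.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} states the two hardness results from which we reduce, and
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:ptf} proves
Theorem~\ref{thm:ptf}. Section~\ref{sec:circ} uses that construction as a
component in the proof of Theorem~\ref{thm:main}.

\medskip\noindent{\bf Notational Preliminaries:}
We write $[n]=\{1,\dots,n\}$, take $\log$ to base 2, and set $\sign(0)=1$. A
Boolean vector is identified with its support, and it \emph{meets} a set $W$ if
it has a 1 in $W$. The vector $y^{\oplus i}$ is $y$ with bit $i$ flipped.
Polynomials on the cube are taken to be multilinear. Circuit size and depth
count only AND and OR gates. A \emph{$t$-junta} is a function of at most $t$
variables. Samplers may toss coins of rational bias, which fair coins simulate
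with negligible error.

\section{Complexity-theoretic preliminaries}\label{sec:pre}

\begin{definition}
A Label Cover instance $\calL$ consists of a biregular bipartite multigraph
$(U,V,E)$ and a map $\pi_e:[R]\to[R']$ for each edge. A labeling $\ell$ gives
each $v\in V$ a value in $[R]$ and each $u\in U$ a value in $[R']$. It
satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The largest fraction of edges
satisfied by one labeling is $\opt(\calL)$.
\end{definition}

\begin{theorem}[\cite{AS98,ALMSS98,Raz98}]\label{thm:lc}
Given a 3CNF formula $\varphi$ of size $N$ and $\mu\in(0,\frac12]$, one can
construct in time $N^{O(\log(1/\mu))}$ a Label Cover instance with
$R,R'\le\mu^{-O(1)}$ such that $\opt(\calL)=1$ if $\varphi$ is satisfiable and
$\opt(\calL)\le\mu$ otherwise.
\end{theorem}

\begin{definition}
An instance of $\Dense_{q,\gamma}$ consists of a vertex set, a list of edges
with at most $q$ vertices each (repetitions allowed), and integers $K,m\ge1$.
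It is a YES instance if some set of $K$ vertices contains at least $m$ edges.
It is a NO instance if every set of $K$ vertices contains at most
$m/(1+\gamma)$ edges.
\end{definition}

\begin{theorem}[\cite{Kho06}]\label{thm:khot}
For every $\xi>0$ there are constants $q$ and $\gamma>0$ and a bounded-error
randomized reduction from SAT to $\Dense_{q,\gamma}$ that runs in time
$2^{O(N^\xi)}$ on formulas of size $N$.
\end{theorem}

This is a restatement of Khot's quasi-random PCP. The vertices are the proof
positions, the edges are the query sets, and $K$ is half the proof length.

We will construct disjunctions rather than monomials. Complementing all
coordinates and labels turns one into the other and preserves our hypothesis
classes. Both reductions produce a random pair $(X^-,X^+)$ of points. The
associated labeled example is $(X^-,-1)$ or $(X^+,1)$, each with probability
$\frac12$.

\begin{fact}\label{fact:learn}
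Suppose we can sample a pair $(X^-,X^+)$ for which one of the following holds.
\begin{itemize}
\item[(i)] For some set $W$, $\Pr[X^-\text{ meets }W]\le\eps$ and
$\Pr[X^+\text{ meets }W]\ge1-\eps$.
\item[(ii)] For every $h\in\calH$, $\Pr[h(X^-)\ne h(X^+)]\le\eps$.
\end{itemize}
Then $O(1)$ runs of an $\eps$-weak learner with $\calH$, together with
$O(1/\eps^2)$ further samples, decide which one holds with probability at least
$0.99$.
\end{fact}

\begin{proof}
In case (i) the disjunction over $W$ has agreement at least $1-\eps$, so each
run reaches agreement $\frac12+\eps$ with probability at least $2/3$. In case
(ii) every $h\in\calH$ has agreement at most $\frac12+\eps/2$. Stop each run at
its time bound and estimate the agreement of its output to within $\eps/8$.
\end{proof}

\section{Overview of our arguments}\label{sec:overview}

This section is informal, apart from the following definition.

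\begin{definition}
A random subset $C$ of a finite set is \emph{$s$-hitting} if
$\Pr[C\cap S\ne\emptyset]\ge\frac12$ for every subset $S$ with $|S|\ge s$.
\end{definition}

From a dense subhypergraph instance we build a random set $C$ of coordinates.
In the NO case $C$ is $s$-hitting. In the YES case it almost always misses some
set $W$ that is far larger than $s$.

This already defeats a hypothesis that is a single OR of variables. Let $X^-$
be the union of a few copies of $C$. Obtain $X^+$ by adding each coordinate
with probability $p$, where $1/|W|\ll p\ll1/s$. In the YES case the OR over $W$
separates the two points. In the NO case an OR of at least $s$ variables is
usually true on both, and a shorter OR usually contains no added coordinate.

\medskip\noindent{\bf Overview of the proof of Theorem~\ref{thm:main}.}
A deeper circuit may recognize which copies of $C$ were used, erase them, and
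look at what remains. We therefore use many layers of noise, each much sparser
than the one before, and view them as rounds of a random restriction. In a
round, each live variable stays live with probability $p$. Otherwise it is set
to a random bit if it lies in a fresh union of copies of $C$, and to 0 if it
does not.

In the YES case the rounds put only zeros in $W$, so the OR over $W$ survives.
In the NO case we prove a switching lemma, which turns every gate of a small
circuit into a junta. The proof follows the dichotomy between many disjoint
terms and a small cover, due to Furst, Saxe and Sipser \cite{FSS84} and Ajtai
\cite{Ajt83}; see also \cite{SBI04}. Switching lemmas for non-uniform
restrictions are known when the restriction fools small tests \cite{TX13}. Ours
may be far from independent even on pairs of coordinates, and we use nothing
but the hitting property.

Finally we replace the live variables in each block of coordinates by one new
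variable, as in a random projection \cite{HRST17}. The hypothesis becomes a
function of low-degree PTFs in the new variables. To these we feed the hard
examples of Theorem~\ref{thm:ptf}.

\medskip\noindent{\bf Overview of the proof of Theorem~\ref{thm:ptf}.}
As in \cite{DOSW11}, the label is carried by a perturbation that is small
compared with the noise. As in \cite{BGS18}, the noise comes from many
independent Label Cover vertices. As in \cite{GS21}, we replicate coordinates
to make a Boolean perturbation small, and we couple the positive and negative
examples.

The analysis has two steps. A negative example contains many independent
\emph{masks}, and we first show that adding one more rarely changes the
\emph{value} of a low-degree polynomial by more than half its magnitude.
Relative changes of this kind were studied by Kane \cite{Kan14}, and in
Gaussian space in \cite{OST20}; we deduce what we need from a bound on average
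sensitivity. A positive example contains one additional \emph{signal}. The
second step shows that in the NO case a polynomial that responds to a signal
must also respond to a fresh mask. Together the two steps imply that the signal
rarely changes the sign.

\section{Hardness of learning noisy monomials with low-degree PTFs: Proof of
Theorem~\ref{thm:ptf}}\label{sec:ptf}

We prove the following statement, which is used again in
Section~\ref{sec:circ}.

\begin{proposition}\label{prop:inner}
Given a 3CNF formula $\varphi$ of size $N$, an integer $d\ge1$ and a power of
two $\eps_0\le\frac12$, one can sample a pair $(Y^-,Y^+)$ of points of
$\bits^{n_0}$ with the following properties.
\begin{itemize}
\item The dimension $n_0$ and the sampling time are
$N^{O(d^2(d+\log(1/\eps_0)))}$.
\item If $\varphi$ is satisfiable, there is a set $W_0$ that $Y^+$ always meets
and that $Y^-$ meets with probability at most $\eps_0$.
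\item If $\varphi$ is unsatisfiable, then
$\Pr[\sign P(Y^-)\ne\sign P(Y^+)]\le\eps_0$ for every polynomial $P$ of degree
at most $d$.
\end{itemize}
\end{proposition}

\subsection{Two lemmas about polynomials}

\begin{lemma}[Relative stability]\label{lem:stab}
There is an absolute constant $C_0$ such that the following holds. Let
$d\ge1$, $\delta\in(0,\frac12]$ and $T\ge(2^d/\delta)^{C_0d}$. If $P$ has
degree at most $d$ on $\bits^T$, then for uniform $y\in\bits^T$ and $i\in[T]$,
\[
\Pr\bigl[\,|P(y^{\oplus i})-P(y)|>\tfrac12|P(y)|\,\bigr]\le\delta .
\]
\end{lemma}

\begin{proof}
Put $g=2(d+1)^2$, $w=4g^2$ and $m=\lceil4w/\delta\rceil$. Let $\sigma$ be the
maximum of $\Pr[f(y)\ne f(y^{\oplus i})]$ over PTFs $f$ of degree $2d$. By
Theorem~\ref{thm:as}, $\sigma\le2^{O(d)}T^{-1/(8d+6)}$. For $C_0$ large enough
we therefore have $m\le T$, $\sigma\le\delta/2$, and
\begin{equation}\label{eq:zeta}
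\zeta:=\frac{8m^2\sigma}{\delta}<\frac1{2^{d+1}g\cdot4w}.
\end{equation}

Write $y^{i\to0}$ and $y^{i\to1}$ for $y$ with bit $i$ set to 0 and to 1, and
define
\[
D_i(y)=\begin{cases}
+1&\text{if }|P(y^{i\to1})|>\frac32|P(y^{i\to0})|,\\
-1&\text{if }|P(y^{i\to0})|>\frac32|P(y^{i\to1})|,\\
0&\text{otherwise.}\end{cases}
\]
If $D_i(y)=0$ and $\sign P(y)=\sign P(y^{\oplus i})$, then
$|P(y^{\oplus i})-P(y)|\le\frac12|P(y)|$. It thus suffices to show that
$\Pr[D_i(y)\ne0]\le\delta/2$. Suppose not. We will find a subcube on which
$|P|$ grows too quickly for a polynomial of degree $d$.

The function $D_i$ does not depend on $y_i$. Squaring the defining inequalities
shows that it is determined by two PTFs of degree $2d$, so
$\sum_j\Pr_y[D_i(y)\ne D_i(y^{\oplus j})]\le2\sigma T$. Choose a uniform
$m$-subset $J\subseteq[T]$ and a uniform $y$, and obtain $z$ by resampling the
bits of $y$ in $J$. Passing from $y$ to $z$ one bit at a time gives
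\[
\Pr[\exists i\in J:\ D_i(z)\ne D_i(y)]
\le m(m-1)\frac{2\sigma T}{T-1}\le2m^2\sigma .
\]
By Markov's inequality, the conditional probability of this event given $(J,y)$
exceeds $\zeta$ for at most a $\delta/4$ fraction of pairs $(J,y)$. On the
other hand, the fraction of $i\in J$ with $D_i(y)\ne0$ has mean greater than
$\delta/2$, so it is at least $\delta/4$ with probability greater than
$\delta/4$.

We can thus fix $(J,y)$ such that the conditional probability is at most
$\zeta$ and at least $w$ indices $i\in J$ have $D_i(y)\ne0$. Keep $w$ of these
indices, fix the other bits in $J$ by averaging, and complement the kept
coordinates for which $D_i(y)=-1$. We now regard $P$ as a polynomial on
$\bits^w$. All but a $\zeta$ fraction of the points $z$ of this cube are
\emph{rising}, meaning that $D_i(z)=+1$ for every $i\in[w]$.

For $0\le j\le g$ we have
$\binom w{w/2+j}\ge(1-2j^2/w)\binom w{w/2}\ge\frac12\binom w{w/2}$. Hence each
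of the Hamming layers $w/2,\dots,w/2+g$ has measure at least $1/(4w)$. Choose a
uniform point $z$ of the middle layer and a uniform sequence of $g$ distinct
zero coordinates of $z$. Cut the sequence into $d+1$ blocks of length $2(d+1)$.
For $I\subseteq[d+1]$ let $z_I$ be $z$ with the blocks in $I$ set to 1, and let
$z^*=z_{[d+1]}$. For each proper subset $I$, walk from $z_I$ to $z^*$ by
raising the remaining coordinates in order.

These walks take steps from at most $2^{d+1}g$ points, each uniform in its
layer. By \eqref{eq:zeta}, for some choice all of these points are rising. Each
walk has at least $2(d+1)$ steps and $(3/2)^2>2$, so
\[
|P(z^*)|>2^{d+1}|P(z_I)|\qquad\text{for every }I\subsetneq[d+1].
\]
But $I\mapsto P(z_I)$ has degree at most $d$ on $\bits^{d+1}$, and so
$\sum_I(-1)^{|I|}P(z_I)=0$. This is a contradiction.
\end{proof}

To \emph{thin} a finite set, choose $\rho$ uniformly from the values
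$\rho_j=\frac14+\frac j{2d}$, $0\le j\le d$, and then keep each element
independently with probability $\rho$.

\begin{lemma}\label{lem:thin}
There is an absolute integer constant $A$ such that the following holds. Let
$Q(z)=\sum_Sc_S\prod_{i\in S}z_i$ have degree at most $d$, and obtain $Z$ by
thinning its set of variables. Then
\[
\Pr\Bigl[Q(Z)^2\ge A^{-d}\sum_Sc_S^2\Bigr]\ge A^{-d}.
\]
\end{lemma}

\begin{proof}
Let $f_S(\rho)$ be the mixed partial derivative $\partial_SQ$ at
$(\rho,\dots,\rho)$. It is a polynomial in $\rho$ of degree at most $d$, and
$f_S(0)=c_S$. The expansion $Q(z)=\sum_Sf_S(\rho)\prod_{i\in S}(z_i-\rho)$ is
orthogonal under the $\rho$-biased measure, so
\[
\E_{\rho_j}[Q^2]\ge(3/16)^d\sum_Sf_S(\rho_j)^2 .
\]
In the Lagrange formula for $f_S(0)$, the coefficient of $f_S(\rho_j)$ has
absolute value at most $(2d)^d/(j!\,(d-j)!)\le(2e)^d\binom dj$. Hence
$c_S^2\le(4e)^{2d}\sum_jf_S(\rho_j)^2$. Summing over $S$ shows that some $j$
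has $\E_{\rho_j}[Q^2]\ge2^{-O(d)}\sum_Sc_S^2$. This $j$ is chosen with
probability $1/(d+1)$, and Theorem~\ref{thm:hyper} completes the proof.
\end{proof}

\subsection{Hardness reduction from Label Cover}

Set
\[
\alpha=\frac{\eps_0}2,\quad \beta=\frac{\alpha}{8A^d},\quad
\delta=\frac{\alpha\beta}2,\quad
T=\bigl\lceil(2^d/\delta)^{C_0d}\bigr\rceil,\quad
\eta=\frac{\eps_0}T,\quad \mu=\frac{\alpha^3\eta^{2d}}{128d^2}.
\]
Let $\calL$ be the instance that Theorem~\ref{thm:lc} produces from $\varphi$
and $\mu$. Put $\lambda=\lceil8A^dR^2/\alpha\rceil$ and
$\Omega=V\times[R]\times[\lambda]$. We use two kinds of random subsets of
$\Omega$.
\begin{itemize}
\item A \emph{signal} $G$. Choose $v\in V$ and $j_1,\dots,j_R\in[\lambda]$
uniformly and independently, and let $G=\{(v,a,j_a):a\in[R]\}$.
\item A \emph{mask} $Z$. Choose $u\in U$ uniformly, and form $B\subseteq[R']$
by including each label independently with probability $\eta$. Call $(v,a,j)$
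\emph{allowed} if $\pi_e(a)\in B$ for some edge $e=(u,v)$. Obtain $Z$ by
thinning the allowed set.
\end{itemize}
A point consists of $T$ \emph{slots}, each holding a vector in $\bits^\Omega$.

\boxit{Reduction from Label Cover}{
\begin{enumerate}
\item Independently draw masks $Z_1,\dots,Z_T$, a signal $G$, a uniform
$y\in\bits^T$ and a uniform $i\in[T]$.
\item In both $Y^-$ and $Y^+$, fill each slot $j\ne i$ with $y_jZ_j$.
\item Fill slot $i$ with $0$ in $Y^-$ and with $G$ in $Y^+$.
\end{enumerate}}

Since $\log(1/\mu)=O(d^2(d+\log(1/\eps_0)))$, the dimension $n_0=T|\Omega|$ and
the sampling time are as claimed in Proposition~\ref{prop:inner}.

\begin{lemma}[Completeness]
If $\opt(\calL)=1$, there is a set $W_0$ that $Y^+$ always meets and that $Y^-$
meets with probability at most $\eps_0$.
\end{lemma}

\begin{proof}
Let $\ell$ satisfy every edge, and let $W_0$ consist of all coordinates
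$(v,\ell(v),j)$ in all slots. Every signal contains such a coordinate. A mask
can contain one only if $\ell(u)\in B$, which has probability $\eta$. A union
bound over the masks gives $T\eta=\eps_0$.
\end{proof}

\begin{lemma}\label{lem:dom}
Suppose $\opt(\calL)\le\mu$. Let $Q$ have degree at most $d$ on $\bits^\Omega$,
with $Q(0)=0$, and let $\theta\ge0$. If $\Pr[|Q(G)|>\theta]\ge\alpha$, then
$\Pr[|Q(Z)|>\theta]\ge\beta$.
\end{lemma}

\begin{proof}
Rescale $Q$ and $\theta$ so that the least value of $|Q(G)|$ exceeding $\theta$
is 1. Then $\Pr[|Q(G)|\ge1]\ge\alpha$, and it suffices to prove
$\Pr[|Q(Z)|\ge1]\ge\beta$. Call $v$ \emph{good} if
$\Pr[|Q(G)|\ge1\mid v]\ge\alpha/2$. At least an $\alpha/2$ fraction of $V$ is
good.

We first give each good $v$ a list of labels. For $L\subseteq[R]$ and
$\mathbf j\in[\lambda]^L$, let $c_{L,\mathbf j}$ be the coefficient in $Q$ of
$\prod_{a\in L}z_{(v,a,j_a)}$. Given $v$, the value $Q(G)$ is the sum of the
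random variables $c_{L,(j_a)_{a\in L}}$ over $1\le|L|\le d$, and its $L^2$ norm
is at least $\sqrt{\alpha/2}$. Also
$\sum_{L\ne\emptyset}(2R)^{-|L|}\le e^{1/2}-1<1$. By the triangle inequality,
some set $L_v$ with $1\le|L_v|\le d$ satisfies
$\E_{\mathbf j}[c_{L_v,\mathbf j}^2]\ge\frac\alpha2(2R)^{-2|L_v|}$. Therefore
\begin{equation}\label{eq:energy}
\sum_{\mathbf j\in[\lambda]^{L_v}}c_{L_v,\mathbf j}^2
\ge\frac\alpha2\Bigl(\frac\lambda{4R^2}\Bigr)^{|L_v|}\ge A^d .
\end{equation}

Next we show that a mask often allows an entire list. For $u\in U$, let
$e=(u,v)$ and $e'=(u,v')$ be independent uniform edges at $u$, and define
\begin{align*}
\phi(u)&=\Pr_e[v\text{ is good}],\\
\psi(u,B)&=\Pr_e[v\text{ is good and }\pi_e(L_v)\subseteq B],\\
\chi(u)&=\Pr_{e,e'}[v,v'\text{ are good and }
\pi_e(L_v)\cap\pi_{e'}(L_{v'})\ne\emptyset].
\end{align*}
Consider the following random labeling. Each good $v$ takes a uniform element
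of $L_v$. Each $u$ picks a uniform edge $e'=(u,v')$ and, if $v'$ is good, takes
a uniform element of $\pi_{e'}(L_{v'})$. In expectation this satisfies at least
an $\E_u[\chi(u)]/d^2$ fraction of the edges, so $\E_u[\chi(u)]\le d^2\mu$.

For fixed $u$ we have $\E_B[\psi]\ge\phi(u)\eta^d$. The events that two
disjoint sets lie in $B$ are independent, so
$\mathbf{Var}_B[\psi]\le\chi(u)$. Chebyshev's inequality gives
\[
\Pr_{u,B}[\phi(u)\ge\alpha/4\text{ and }\psi(u,B)=0]
\le\frac{16d^2\mu}{\alpha^2\eta^{2d}}=\frac\alpha8 .
\]
By biregularity $\E_u[\phi(u)]\ge\alpha/2$, so $\phi(u)\ge\alpha/4$ with
probability at least $\alpha/4$. Hence $\psi(u,B)>0$ with probability at least
$\alpha/8$.

When $\psi(u,B)>0$, the allowed set contains $\{v\}\times L_v\times[\lambda]$
for some good $v$. Set all other coordinates outside the allowed set to zero.
By \eqref{eq:energy}, the squared coefficients of the resulting polynomial sum
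to at least $A^d$. Lemma~\ref{lem:thin} now gives $|Q(Z)|\ge1$ with conditional
probability at least $A^{-d}$.
\end{proof}

\begin{lemma}[Soundness]
If $\opt(\calL)\le\mu$, then $\Pr[\sign P(Y^-)\ne\sign P(Y^+)]\le\eps_0$ for
every polynomial $P$ of degree at most $d$.
\end{lemma}

\begin{proof}
Given $(Y^-,i)$, let $Q(z)$ be the change in $P$ when the empty slot $i$ of
$Y^-$ is filled with $z$, and let $\theta=\frac12|P(Y^-)|$. Then $Q$ has degree
at most $d$ and $Q(0)=0$. Both $Z_i$ and $G$ are independent of $(Y^-,i)$.

For fixed masks, $y\mapsto P(y_1Z_1,\dots,y_TZ_T)$ has degree at most $d$.
Applying Lemma~\ref{lem:stab} to this polynomial and conditioning on $y_i=0$
gives $\Pr[|Q(Z_i)|>\theta]\le2\delta$. By Markov's inequality, except with
probability $2\delta/\beta=\alpha$ over $(Y^-,i)$, we have
$\Pr_Z[|Q(Z)|>\theta]<\beta$. In that case Lemma~\ref{lem:dom} gives
$\Pr_G[|Q(G)|>\theta]<\alpha$. Thus with probability at least $1-2\alpha$,
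\[
|P(Y^+)-P(Y^-)|\le\tfrac12|P(Y^-)|.
\]
This forces the two signs to agree, also when $P(Y^-)=0$.
\end{proof}

This completes the proof of Proposition~\ref{prop:inner}.

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Fix $k$ with $k(1-2a-b)>1$. Given $\varphi$ of size $N$, define $n$ by
$\log n=\lceil(\log N)^k\rceil$. Apply Proposition~\ref{prop:inner} with
$d=\lfloor(\log n)^a\rfloor$ and a power of two
$\eps_0\in(\eps^2/2,\eps^2]$. Then
$\log n_0=O((\log n)^{2a+b}\log N)=o(\log n)$, so we may pad the points with
zeros to dimension $n$. If $\varphi$ is satisfiable, case (i) of
Fact~\ref{fact:learn} holds. Otherwise a union bound over the $1/\eps$ PTFs
gives case (ii). The learner thus decides 3SAT in quasi-polynomial time.
\end{proof}

\begin{remark}
A recent preprint \cite{Ope26} proves the bound $8d\sqrt T$ on the average
sensitivity of a degree-$d$ PTF. Using it in place of Theorem~\ref{thm:as}
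allows $T=(2^d/\delta)^{O(1)}$ in Lemma~\ref{lem:stab}, and relaxes the
condition $2a+b<1$ to $a+b<1$. Our theorems do not depend on this improvement.
\end{remark}

\section{Hardness of learning noisy monomials with thresholds of circuits:
Proof of Theorem~\ref{thm:main}}\label{sec:circ}

We construct the hitting set in Section~\ref{sec:hit} and prove the switching
lemma in Section~\ref{sec:switch}. Section~\ref{sec:final} combines them with
Proposition~\ref{prop:inner}.

\subsection{A gap for hitting sets}\label{sec:hit}

The coordinates in the next lemma come from a randomized product in the style
of \cite{BS92,Zuc96}. The product creates a gap between set sizes. We then
probe it with tuples of vertices to create a gap between hitting probabilities.

\begin{lemma}\label{lem:hit}
Fix $q$ and $\gamma>0$. Suppose we are given an instance of $\Dense_{q,\gamma}$
of sufficiently large size $N$, a number $\eta\in(0,\frac12]$, and an integer
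$n_1$ with $\log n_1\ge(\log N)^3$. There is a randomized construction of a
sampler for a random set $C\subseteq[n_1]$ such that, with probability at least
$0.99$ over the construction:
\begin{itemize}
\item in the YES case, some $W_1\subseteq[n_1]$ with
$\log|W_1|=\Omega(\log n_1/\log N)$ has $\Pr[C\cap W_1\ne\emptyset]\le\eta$;
\item in the NO case, $C$ is $s_1$-hitting for an explicit
$s_1=N^{O(\log(1/\eta))}$.
\end{itemize}
The construction and the sampler run in time $\poly(n_1,N^{\log(1/\eta)})$.
\end{lemma}

\begin{proof}
Let the instance have $\nu$ vertices and $M$ edges. By adding isolated vertices
we may assume $\nu\ge2K$. We may also assume that $m\le M$ and that $K$ exceeds
a large constant. Otherwise we solve the instance directly, and take
$C=\emptyset$ in the YES case and $C=[n_1]$ in the NO case.

Choose a constant $\kappa\in(0,\frac12)$ such that
$K'=\lceil(1+\kappa)K\rceil$ satisfies $((K-q)/K')^q\ge(1+\gamma)^{-1/2}$. A
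uniform $K$-subset of a $K'$-set retains each edge inside that set with at
least this probability. Put $a=m/M$ and $a'=a/\sqrt{1+\gamma}$. It follows that
in the NO case every $K'$-set contains at most an $a'$ fraction of the edges.
Let
\[
r=\Bigl\lceil\frac{\log n_1}{\log(1/a')}\Bigr\rceil,\qquad
j=\bigl\lceil\log_{1+\kappa}(2/\eta)\bigr\rceil ,
\]
so that $a'\le n_1(a')^r\le1$.

The construction chooses, independently for each $i\in[n_1]$, a set $V_i$ that
is the union of $r$ independent uniform edges. A \emph{probe} is a uniform
$j$-tuple of vertices, with repetitions allowed. It \emph{catches} $i$ if all
its entries lie in $V_i$. The sampler draws $\lceil(\nu/K')^j\rceil$
independent probes and outputs the set $C$ of all indices that are caught.

\smallskip\noindent\emph{The YES case.}
Let $V^*$ be a $K$-set containing at least $m$ edges, and let
$W_1=\{i:V_i\subseteq V^*\}$. Its size is binomial, with mean at least
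$n_1a^r\ge a'(1+\gamma)^{r/2}$. Since $\log(1/a')=O(\log N)$ and
$\log n_1\ge(\log N)^3$, the logarithm of this mean is
$\Omega(\log n_1/\log N)$. With probability at least $0.99$, $|W_1|$ is at
least half its mean. A probe that catches an element of $W_1$ lies inside
$V^*$, so
\[
\Pr[C\cap W_1\ne\emptyset]\le2(\nu/K')^j(K/\nu)^j\le2(1+\kappa)^{-j}\le\eta .
\]

\smallskip\noindent\emph{The NO case.}
For a fixed $K'$-set, the number of indices $i$ with $V_i$ inside it is
binomial with mean at most 1. It reaches $2\nu$ with probability at most
$1/(2\nu)!$. By a union bound over at most $2^\nu$ sets, with probability at
least $0.99$,
\begin{equation}\label{eq:disp}
\text{every set of at most $K'$ vertices contains $V_i$ for fewer than $2\nu$
indices $i$.}
\end{equation}
Assume \eqref{eq:disp}. We claim that if $S\subseteq[n_1]$ and
$|S|\ge4\nu(2\nu)^l$, then at least $(K')^l$ ordered $l$-tuples of vertices lie
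inside some $V_i$ with $i\in S$. This is clear for $l=0$. For $l\ge1$, call a
vertex $v$ \emph{popular} if $S_v=\{i\in S:v\in V_i\}$ has size at least
$|S|/(2\nu)$. The unpopular vertices together occur in $V_i$ for at most
$|S|/2$ indices $i\in S$. For the remaining indices, of which there are at
least $2\nu$, the set $V_i$ consists of popular vertices. By \eqref{eq:disp}
there are more than $K'$ popular vertices. For each of them, the induction
hypothesis applied to $S_v$ supplies $(K')^{l-1}$ tuples with first entry $v$.
This proves the claim.

Take $s_1=4\nu(2\nu)^j$. If $|S|\ge s_1$, a probe catches an element of $S$
with probability at least $(K'/\nu)^j$. Hence $C$ meets $S$ with probability at
least $1-1/e>\frac12$.
\end{proof}

\subsection{The Switching Lemma}\label{sec:switch}

Let $C$ be a random set of variables. Fix integers $s,t\ge1$ and a number
$p\in(0,\frac12]$, and put
\begin{equation}\label{eq:params}
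\delta=p^{t^2/2},\qquad \Lambda=\lceil3\ln(2t/\delta)\rceil,\qquad
J=\Lambda(32s)^t,\qquad \Gamma=2^{t^2+1}.
\end{equation}
Initially every variable is \emph{live}. We apply independent rounds of the
following restriction.

\boxit{One round of the restriction}{
\begin{enumerate}
\item Let $C^*$ be the union of $t\Lambda$ independent copies of $C$.
\item Each live variable independently stays live with probability $p$.
\item Each variable that has just ceased to be live is fixed. It gets an
independent uniform bit if it lies in $C^*$, and the value 0 otherwise.
\end{enumerate}}

A \emph{term} is a conjunction of literals on distinct variables.

\begin{lemma}\label{lem:terms}
Let $C$ be $s$-hitting, and consider $J$ nonempty terms of width at most $t$ on
pairwise disjoint sets of live variables. With probability at least $1-\delta$,
one round fixes one of these terms to true.
\end{lemma}

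\begin{proof}
A set $S$ with $|S|\ge s$ contains at least $|S|/(2s)$ disjoint groups of size
$s$. In expectation $C$ meets at least half of the groups, so it meets at least
a quarter of them with probability at least $1/3$. Thus
\begin{equation}\label{eq:many}
\Pr\bigl[\,|C\cap S|\ge|S|/(8s)\,\bigr]\ge1/3 .
\end{equation}

List the variables of each term as a sequence of length exactly $t$, repeating
variables if necessary. Divide the copies of $C$ into $t$ batches of $\Lambda$.
For $l=1,\dots,t$, discard the terms whose $l$th variable lies in no copy from
batch $l$. Suppose that at least $J/(8s)^{l-1}\ge s$ terms remain before step
$l$. Their $l$th variables are distinct and are determined by the earlier
batches. By \eqref{eq:many}, at least $J/(8s)^l$ terms remain after step $l$,
except with probability $(2/3)^\Lambda\le\delta/(2t)$.

So except with probability $\delta/2$, at least $J/(8s)^t=\Lambda4^t$ terms
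have all their variables in $C^*$. Given $C^*$, each of these terms is
independently fixed to true with probability at least $((1-p)/2)^t\ge4^{-t}$.
The probability that none is fixed to true is at most
$e^{-\Lambda}\le\delta/2$.
\end{proof}

\begin{lemma}[Switching]\label{lem:switch}
Suppose that $C$ is $s$-hitting and that
\begin{equation}\label{eq:cond}
p^{-1/2}\ge\max\{tJ,\Gamma\}.
\end{equation}
Let $F$ be a DNF of width at most $t$ in the live variables, with any number of
terms. After $2t$ rounds $F$ is a $t$-junta, except with probability at most
$2\Gamma^t\delta$.
\end{lemma}

\begin{proof}
We show by induction on $j\le t$ that $j$ rounds turn a DNF of width at most
$j$ into a $\Gamma^j$-junta, except with probability at most $\Gamma^j\delta$.
Constant functions, including the case $j=0$, need no argument. So let $j\ge1$,
assume that all terms are nonempty, and choose a maximal family of terms on
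pairwise disjoint sets of variables. If the family has at least $J$ members,
then by Lemma~\ref{lem:terms} the first round makes the DNF constant except
with probability $\delta$.

Otherwise the variables of the family form a set $H$ of size at most $tJ$ that
meets every term. The probability that at least $t^2$ variables of $H$ stay
live in the first round is at most $(p|H|)^{t^2}\le p^{t^2/2}=\delta$. Fix an
outcome of the first round in which this does not happen. Each of the at most
$2^{t^2}$ assignments to the live variables of $H$ leaves a DNF of width at
most $j-1$. Apply the induction hypothesis to each of these DNFs, using the
remaining $j-1$ rounds. The total failure probability is at most
$\delta+2^{t^2}\Gamma^{j-1}\delta\le\Gamma^j\delta$. If there is no failure,
the restricted function depends on at most
$t^2+2^{t^2}\Gamma^{j-1}\le\Gamma^j$ variables. This completes the induction.

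After $t$ rounds, then, $F$ depends on at most $\Gamma^t\le p^{-t/2}$
variables, except with probability $\Gamma^t\delta$. Each of these variables
independently stays live through the next $t$ rounds with probability $p^t$.
The probability that at least $t$ of them do so is at most
$(\Gamma^tp^t)^t\le\delta$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Under the hypotheses of Lemma~\ref{lem:switch}, consider a circuit of depth at
most $u$ and size at most $S$. After $2tu$ rounds every gate computes a
$t$-junta, except with probability at most $2S\Gamma^t\delta$.
\end{corollary}

\begin{proof}
The inputs are $t$-juntas, and negation and restriction preserve this property.
Suppose that after $2tj$ rounds all gates of depth at most $j$ are $t$-juntas.
A gate of depth $j+1$ then computes a DNF of width at most $t$, or the negation
of one. Apply Lemma~\ref{lem:switch} to it with the next $2t$ rounds, and take
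a union bound over all gates.
\end{proof}

\subsection{Hardness reduction from dense subhypergraphs}\label{sec:final}

Fix $q$ and $\gamma$, and take an instance of $\Dense_{q,\gamma}$ of
sufficiently large size $N$. We make no attempt to optimize exponents. Set
\[
u=\lceil\log N\rceil,\qquad n=2^{u^{33}},\qquad \eps=2^{-u},\qquad
t=u^5,\qquad p=2^{-u^{25}} .
\]
Let $\varphi$ be a 3CNF formula of size $\poly(N)$ that is satisfiable exactly
when some $K$ vertices contain at least $m$ edges. Apply
Proposition~\ref{prop:inner} to $\varphi$ with $d=ut=u^6$ and
$\eps_0=\eps^2/2$. This gives a pair $(Y^-,Y^+)$ in dimension $n_0$, where
$\log n_0=O(u^{19})$.

Next apply Lemma~\ref{lem:hit} with $n_1=\lfloor\sqrt n\rfloor$ and
$\eta=\eps^2$, and call the resulting random set $C_1\subseteq[n_1]$. Here
$\log s_1=O(u^2)$. From now on we assume that the construction in that lemma
has succeeded.

The variables are indexed by $[n_0]\times[n_1]$. We run the restriction with
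$C=[n_0]\times C_1$ and $s=n_0s_1$. The quantities in \eqref{eq:params} satisfy
\begin{equation}\label{eq:sizes}
\delta=n^{-u^2/2},\qquad \Lambda=\poly(u),\qquad
\log(tJ)=O(u^{24}),\qquad \log\Gamma=u^{10}+1 .
\end{equation}
In particular, \eqref{eq:cond} holds.

\boxit{Reduction from $\Dense_{q,\gamma}$}{
\begin{enumerate}
\item Apply $2tu$ rounds of the restriction to the variables
$[n_0]\times[n_1]$.
\item Independently draw $(Y^-,Y^+)$.
\item A fixed variable takes its fixed value in both $X^-$ and $X^+$. A live
variable $(a,i)$ takes the value $Y^-_a$ in $X^-$ and the value $Y^+_a$ in
$X^+$.
\item Pad $X^-$ and $X^+$ with zeros to dimension $n$.
\end{enumerate}}

The padding is possible because $n_0n_1\le n$. The pair can be sampled in time
$\poly(n)$.

\begin{lemma}[Completeness]\label{lem:comp}
In the YES case there is a set $W$ such that
$\Pr[X^-\text{ meets }W]\le\eps$ and $\Pr[X^+\text{ meets }W]\ge1-\eps$.
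\end{lemma}

\begin{proof}
Let $W=W_0\times W_1$, where $W_0$ is from Proposition~\ref{prop:inner} and
$W_1$ is from Lemma~\ref{lem:hit}. The restriction draws
$2tu\cdot t\Lambda=\poly(u)$ copies of $C_1$. Except with probability
$\poly(u)\eps^2\le\eps/2$, all of them miss $W_1$, and then no variable of $W$
is fixed to 1. A live variable of $W$ can equal 1 in $X^-$ only if $Y^-$ meets
$W_0$. This has probability at most $\eps_0\le\eps/2$, which proves the first
bound.

For the second bound, fix $Y^+$ and choose $a\in W_0$ with $Y^+_a=1$. It
suffices that some variable in $\{a\}\times W_1$ stays live. Each does so
independently with probability $p^{2tu}=2^{-2u^{31}}$, while
$\log|W_1|=\Omega(u^{32})$. The probability that none stays live is at most
$\exp(-|W_1|p^{2tu})\le\eps$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
In the NO case, $\Pr[h(X^-)\ne h(X^+)]\le\eps$ for every $h\in\calH_n(u)$.
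\end{lemma}

\begin{proof}
Any $s=n_0s_1$ variables have at least $s_1$ distinct second coordinates, so
$C$ is $s$-hitting. Set the padding variables to zero in the circuit underlying
$h$. By Corollary~\ref{cor:collapse} and \eqref{eq:sizes}, the restriction
makes every gate a $t$-junta, except with probability
\[
2n^u\Gamma^t\delta=2^{O(u^{15})}\,n^{u-u^2/2}\le\eps/2 .
\]
Fix such a restriction, and substitute a new variable $y_a$ for every live
variable $(a,i)$. Each input and gate is now a function of at most $t$
coordinates of $y\in\bits^{n_0}$, hence a polynomial in $y$ of degree at most
$t$. Each polynomial $P_j$ in the definition of $h$ therefore becomes a
polynomial in $y$ of degree at most $ut=d$.

These polynomials depend only on the restriction, which is independent of
$(Y^-,Y^+)$. The formula $\varphi$ is unsatisfiable, so by
Proposition~\ref{prop:inner} each of them has different signs at $Y^-$ and
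$Y^+$ with probability at most $\eps_0$. There are at most $2^u$ of them, and
$2^u\eps_0=\eps/2$. If no sign differs, then $h(X^-)=h(X^+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the learner runs in time $2^{(\log n)^k}$ for a constant $k\ge1$. By
Lemmas~\ref{lem:comp} and~\ref{lem:sound} and Fact~\ref{fact:learn}, we can
solve $\Dense_{q,\gamma}$ with bounded error in time $2^{O((\log N)^{33k})}$.
The exponent $33k$ does not depend on $q$ or $\gamma$. By
Theorem~\ref{thm:khot}, SAT instances of size $N_0$ can then be decided with
bounded error in time $2^{O(N_0^{33k\xi})}$ for every $\xi>0$. Hence
$\NP\subseteq\bigcap_{\xi>0}\BPTIME(2^{N^\xi})$.
\end{proof}

\section{Conclusion}

Under a worst-case assumption, a nearly perfect monomial gives an efficient
learner no useful advantage if the learner must output a threshold of
constant-depth circuits. Two questions remain.

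The first is whether Theorem~\ref{thm:main} holds under a weaker assumption.
Our reduction from $\Dense_{q,\gamma}$ takes quasi-polynomial time for all
fixed $q$ and $\gamma$. So $\NP$-hardness of any constant gap for Densest
$k$-Subgraph, which is the case $q=2$, would let us use the assumption of
Theorem~\ref{thm:ptf} instead.

The second is how far the hypothesis class can grow. Our restriction does not
collapse parity gates, or a whole layer of threshold gates. It also says
nothing about PTFs of high degree that have very many terms and are given
implicitly, for instance by a kernel. Each of these classes would be a further
step toward the unrestricted hypotheses asked about in \cite{DOSW11}.

\appendix
\section{Probability inequalities}

We use the following bound on the average sensitivity of PTFs.

\begin{theorem}[\cite{HKM14}; see also \cite{DHK10}]\label{thm:as}
If $f$ is a PTF of degree $d$ on $\bits^T$ and $y$ is uniform, then
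\[
\sum_{i=1}^T\Pr[f(y)\ne f(y^{\oplus i})]\le2^{O(d)}\,T^{1-1/(4d+6)} .
\]
\end{theorem}

We also use hypercontractivity for biased bits. The second inequality below
follows from the first by the Paley--Zygmund inequality.

\begin{theorem}[{\cite[Chapter 10]{OD14}}]\label{thm:hyper}
Let $Q$ be a polynomial of degree at most $d$ in independent bits of bias
$\rho\in[\frac14,\frac34]$. Then $\E[Q^4]\le36^d\,\E[Q^2]^2$, and
\[
\Pr\bigl[Q^2\ge\tfrac12\E[Q^2]\bigr]\ge\tfrac14\cdot36^{-d}.
\]
\end{theorem}

\end{document}
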